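# Linear Rank Statistics That Are Almost Free of the Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null distribution of a simple linear rank statistic does not depend on the law of the observations, but it does depend on the regression constants. We determine how small this dependence can be made by a choice of scores. If all squared normalized regression constants are at most $\lambda$, the best accuracy of a single table is of exact order $\lambda/n$. For symmetric regression constants it is $\lambda^2/n$. In the bounded case these rates are $n^{-2}$ and $n^{-3}$. One score vector, which differs from the normal quantiles in a bounded number of values, attains all these rates, and the table is Student's. The upper bounds follow from an Edgeworth expansion that needs no condition on the regression constants. The lower bounds need no condition on the scores.

## 1. Introduction

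Let $e=(e_1,\dots,e_n)$ be a vector of regression constants (a *design*) and $d=(d_1,\dots,d_n)$ a vector of scores, $n\ge4$, normalized by
$$\sum_i e_i=\sum_j d_j=0,\qquad \sum_i e_i^2=1,\qquad \sum_j d_j^2=n.\tag{1.1}$$
Let
$$p_r=\sum_i e_i^r,\qquad \mu_r=n^{-1}\sum_j d_j^r .$$
For a uniformly distributed permutation $\pi$ of $\{1,\dots,n\}$, let $F_{e,d}$ be the distribution function of
$$T=\sum_i e_id_{\pi(i)} .$$
Conditions for asymptotic normality are given in Hoeffding (1951), and the rate of convergence in Bolthausen (1984). Edgeworth expansions are due to Bickel and van Zwet (1978) and Robinson (1978) for two samples, and to Does (1983) and Schneller (1989) for more general designs. Under the conditions of van Zwet (1982), Schneller obtains a second order expansion whose remainder is, in the most favourable case, $O(n^{-3/2+\epsilon})$.

To leading order, the two coefficients of his expansion are
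$$\mu_3p_3\qquad\text{and}\qquad(\mu_4-3)(p_4-3/n)-6/n .$$
If $\mu_3=0$ and $\mu_4=3$, the design disappears from both. We ask how far this continues. *How accurately can one table serve all designs, if the scores are chosen for this purpose?*

With random scores there is no error at all. Following Bell and Doksum (1965), take for $d$ a standardized normal sample. Then, for every design, $T$ has the distribution function $G_n$ with density proportional to $(1-z^2/n)^{(n-4)/2}$ on $|z|<n^{1/2}$. Equivalently, $T\{(n-2)/(n-T^2)\}^{1/2}$ has Student's distribution with $n-2$ degrees of freedom.

For fixed scores, approximation by $G_n$ goes back to the moment calculations of Pitman (1937); see also Terry (1952) and Box and Watson (1962). Perlman (2019) studies the related question of how evenly the permutations of a vector are spread over a sphere. We know of no earlier determination of the best accuracy as a function of the design.

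We show that every contribution which is linear in the $p_r$ can be made negligible, whereas the terms $p_3^2/n$ and $p_4^2/n$ cannot. Informally, the skewness of a normal sample has positive variance, so fixed scores cannot match both its mean and its mean square. A similar obstruction limits the strength of spherical designs which are group orbits [cf. Bannai (1984)].

The results are stated in Section 2. Section 3 develops an expansion of the characteristic function, on which both the upper and the lower bounds rest. Theorem 2.1 is proved in Section 4 for designs without a dominant entry, and in Section 5, by a combinatorial argument, for all other designs. The scores are constructed in Section 6. Section 7 contains the lower bounds.

## 2. The results

We write $\|\cdot\|$ for the supremum norm and $\hat F$ for the characteristic function belonging to $F$. The standard normal distribution function is $\Phi$, and $\psi=\Phi'$. Let $H$ be the empirical distribution function of the scores, and let $X$ have distribution function $H$. A vector is *symmetric* if it is a rearrangement of its negative. For a design we put
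$$a=\max_i|e_i|,\qquad \beta_5=\sum_i|e_i|^5,\qquad \omega=p_4^2+|p_3|\beta_5 .$$
Then $n^{-2}\le\omega\le2a^4$.

**2.1. Theorem.** *Let the scores be symmetric, and suppose that for some $C_1,\gamma>0$*
$$\|H-\Phi\|\le C_1/n,\qquad \max_j|d_j|\le C_1(\log n)^{1/2},\tag{2.2}$$
$$\Big|n\{\hat H(u)-\exp(-u^2/2)\}+\tfrac14u^4-\tfrac5{24}u^6\Big|\le C_1u^8\quad\text{for all }u\in\mathbb R,\tag{2.3}$$
$$|\hat H(u)-\exp(-u^2/2)|\le C_1n^{-\gamma}\quad\text{for }|u|\le n^4.\tag{2.4}$$
*Then there is a constant $K_1$, depending only on $C_1$ and $\gamma$, such that for every design*
$$\sup_z\Big|F_{e,d}(z)-G_n(z)-\frac{p_3^2}{12n}\,\psi(z)(z^5-10z^3+15z)\Big|\le K_1\frac{\omega}{n}.\tag{2.5}$$

Such scores exist.

**2.6. Theorem.** *There are absolute constants $C_1$, $K_2$ and $n_0$ with the following property. For $n\ge n_0$ one can change at most $K_2$ of the numbers $\Phi^{-1}((j-\frac12)/n)$, $1\le j\le n$, so as to obtain symmetric scores satisfying (1.1) and (2.2)–(2.4) with $\gamma=1/1000$.*

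To answer the question of the introduction, define
$$\Delta_n(\lambda)=\inf_{d,\,G}\ \sup_{e:\ a^2\le\lambda}\|F_{e,d}-G\|,$$
where $d$ runs through all scores and $G$ through all distribution functions. Define $\Delta_n^{\rm sym}(\lambda)$ in the same way, with the supremum restricted to symmetric designs.

**2.7. Theorem.** *There is an absolute constant $K_3$ such that, whenever $K_3/n\le\lambda\le1$,*
$$\frac{\lambda}{K_3n}\le\Delta_n(\lambda)\le\frac{K_3\lambda}{n},\qquad \frac{\lambda^2}{K_3n}\le\Delta^{\rm sym}_n(\lambda)\le\frac{K_3\lambda^2}{n}.$$
*The upper bounds are attained for all $\lambda$ at once by $G=G_n$ and the scores of Theorem 2.6.*

**2.8. Remarks.** (a) Consider the designs with $ne_i^2\le M$, where $M\ge K_3$ is fixed. The best accuracy is of order $n^{-2}$, and of order $n^{-3}$ for the symmetric ones. The remainder in (2.5) is $O(n^{-3})$ for all of them.

(b) For two samples of sizes $m\le n-m$ we have $p_3^2=(n-2m)^2/\{nm(n-m)\}$. The remainder in (2.5) is $O(n^{-1}m^{-2})$, uniformly in $m\ge1$. With equal sample sizes, Student's table is therefore correct up to $O(n^{-3})$.

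(c) Condition (2.3) implies $\mu_4=3-6/n$ and $\mu_6=15-150/n$. Some care in the choice of the quantiles is necessary. For van der Waerden's scores $\Phi^{-1}(j/(n+1))$ and large $n$, there are two symmetric designs with $a^2\le3/n$ whose distribution functions differ by at least $c(\log n)^2n^{-2}$. This is proved at the end of Section 7.

(d) Theorem 2.1 concerns special scores, so it does not contain the general expansions cited above. We have not tried to obtain useful numerical constants.

Below, $c,c_1,\dots$ are positive constants which may change from line to line. The letter $w$ stands for any function of the form $ct^2(1+|t|)^c$. We put $\Lambda=(\log n)^2$.

## 3. The basic expansion

Put $X_i=d_{\pi(i)}$. Call a complex function $g$ *centred* if $Eg(X)=0$, and let $\|g\|_2^2=E|g(X)|^2$. For $1\le k\le n$ consider the symmetric multilinear form
$$\mathcal E_k(g_1,\dots,g_k)=E\,g_1(X_1)\cdots g_k(X_k).$$
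Estimates of the following kind, and their use in comparing sampling with and without replacement, are found in Bobkov (2005) and Roos (2015).

**3.1. Lemma.** *For centred functions, $|\mathcal E_k(g_1,\dots,g_k)|\le(21k/n)^{k/2}\prod_s\|g_s\|_2$.*

**Proof:** Let $g$ be centred with $\|g\|_2=1$. The number $\binom nk\mathcal E_k(g,\dots,g)$ is the coefficient of $z^k$ in $\prod_j(1+zg(d_j))$. Since $|1+v|^2\le\exp(2\operatorname{Re}v+|v|^2)$, this product has modulus at most $\exp(n|z|^2/2)$. Cauchy's inequality with $|z|^2=k/n$, together with $\binom nk\ge(n/k)^k$, gives
$$|\mathcal E_k(g,\dots,g)|\le\exp(k/2)(k/n)^{k/2}.$$
Polarization costs a factor $k^k/k!\le\exp(k)$. ∎

Until (3.4) we require of the scores only $EX=0$ and $EX^2\le2$, and constants may depend on a bound for $\mu_4$. For $|u|\le\frac12$ we have $|\hat H(u)|\ge\frac34$, and we define
$$h_u(x)=\exp(\mathrm iux)/\hat H(u)-1 .$$
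This function and its derivatives in $u$ are centred. Moreover,
$$|\partial_u^rh_u(x)|\le c(1+|x|)^r,\tag{3.2}$$
where $c$ depends on $r$ and on a bound for $E|X|^r$. We write the Taylor series of $h_u$ as $\sum_{r\ge1}(\mathrm iu)^rA_r/r!$. The $A_r$ are the Appell polynomials of $X$, and $A_1(x)=x$.

**3.3. Lemma.** *Let $u_1,\dots,u_n$ be real, and let $L$ be a set of indices such that $|u_i|\le\frac12$ for $i\notin L$. Put $m_i=\hat H(u_i)$, $s^2=\sum_{i\notin L}u_i^2$ and*
$$B=|L|+\Big|\sum_{i\notin L}u_i\Big|+s+s^2,\qquad M_k=\max_{A\subset L,\ |A|\le k}\ \prod_{i\notin A}|m_i| .$$
*Then*
$$E\exp\Big(\mathrm i\sum_iu_iX_i\Big)=\prod_im_i+\sum_{k=2}^n\phi_k,\qquad|\phi_k|\le M_k(cB^2/n)^{k/2}.$$

**Proof:** Write $\exp(\mathrm iu_ix)$ as $m_i+g_i(x)$ for $i\in L$, and as $m_i(1+h_{u_i}(x))$ for $i\notin L$. Multiplying out gives the expansion, with $\phi_1=0$ and
$$\phi_k=\sum_{A\subset L}\Big(\prod_{i\notin A}m_i\Big)\sum_{S\subset L^c,\ |S|=k-|A|}\mathcal E_k\big((g_i)_{i\in A},(h_{u_i})_{i\in S}\big).$$
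Since $\mathcal E_k$ is symmetric and multilinear, the inner sum may be rearranged by any identity between commuting variables $y_i$ which stand for the $h_{u_i}$. We use
$$\prod_i(1+zy_i)=\exp\Big(z\sum_iy_i\Big)\prod_i\Big(1-\sum_{r\ge2}(r-1)\frac{(-zy_i)^r}{r!}\Big),$$
and treat $\sum_iy_i$ as a single argument of $\mathcal E_k$. Let $\rho(x)=1+\sum_{r\ge2}(r-1)x^r/r!$. By Lemma 3.1, $|\phi_k|$ is at most $M_k(21k/n)^{k/2}$ times the coefficient of $z^k$ in
$$\prod_{i\in L}(1+z\|g_i\|_2)\ \exp\Big(z\Big\|\sum_{i\notin L}h_{u_i}\Big\|_2\Big)\prod_{i\notin L}\rho(z\|h_{u_i}\|_2).$$

We have $\|g_i\|_2\le1$. By (3.2), $\|h_u\|_2\le c|u|$ and $\|h_u-\mathrm iuA_1\|_2\le cu^2$. Also $\rho(x)\le\exp(x^2)$ for $x\ge0$, because $\rho'(x)=x\exp(x)\le2x\exp(x^2)$. So the last series, whose coefficients are nonnegative, is at most $\exp(cBz+cB^2z^2)$ for $z>0$. Taking $z=k^{1/2}/B$ bounds its $k$th coefficient by $(cB^2/k)^{k/2}$. ∎

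Suppose that $\sum e_i=0$ and $\sum e_i^2\le1$. Take $u_i=te_i$ and $L=\{i:|u_i|>\frac12\}$. Then $|L|\le4t^2$ and $|\sum_{i\notin L}u_i|=|\sum_{i\in L}u_i|\le2t^2$, so $B\le|t|+7t^2$. Consequently, for all real $t$,
$$\Big|E\exp(\mathrm itT)-\prod_i\hat H(te_i)\Big|\le\frac wn\,(M_2+n^{-1/2}).\tag{3.4}$$
(If $cB^2/n>\frac12$, this is trivial.)

We return to the normalization (1.1) and abbreviate $F=F_{e,d}$. Put
$$\Gamma(u)=\log\hat H(u)+\frac{Eh_u(X)^2}{2(n-1)},\qquad h=\sum_ih_{te_i}.$$

**3.5. Proposition.** *Let $\mu_6$ be bounded, $n$ large and $|t|\le\min\{\Lambda,1/(2a)\}$. Then*
$$\log\hat F(t)=\sum_i\Gamma(te_i)-\frac{Eh(X)^2}{2(n-1)}+R,\qquad|R|\le w/n^2.\tag{3.6}$$
*If $\mu_8$ is also bounded, then*
$$R=R_0+p_3R_1+O(wp_4/n^2),\tag{3.7}$$
*where $R_0$ and $R_1$ are $O(w/n^2)$ and do not depend on the design.*

**Proof:** Lemma 3.3 with $L=\emptyset$ gives
$$\hat F(t)=\Big(1+\sum_{k\ge2}Q_k\Big)\prod_im_i,\qquad|Q_k|\le(w/n)^{k/2}.$$
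With $P_r=\sum_ih_{te_i}(X)^r$, direct calculation shows that
$$Q_2=-\frac{E(P_1^2-P_2)}{2(n-1)},\qquad Q_3=\frac{E(P_1^3-3P_1P_2+2P_3)}{3(n-1)(n-2)}.$$
If $g(0)=0$, Taylor's formula and (1.1) give
$$\sum_ig(te_i)=\tfrac12t^2g''(0)+\tfrac16t^3p_3g'''(0)+O\big(t^4p_4\sup|g^{(4)}|\big).\tag{3.8}$$
We use this formula, its two shorter versions and $\sum|e_i|^3\le p_4^{1/2}$. With $y=1+|X|$ we obtain
$$P_r=O(t^2y^2),\qquad P_r-\alpha_r=O(|t|^3p_4^{1/2}y^3),\qquad P_r-\alpha_r=p_3\alpha_r'+O(t^4p_4y^4).\tag{3.9}$$
Here $\alpha_r=O(t^2y^2)$ and $\alpha_r'=O(|t|^3y^3)$ do not depend on the design. The first estimate gives $|Q_3|\le w/n^2$. Hence (3.6) holds with
$$R=Q_3+Q_4+Q_5-\tfrac12Q_2^2+O(w/n^3).$$

For (3.7), say that a quantity is *of type* $\epsilon$ if it equals $Y_0+p_3Y_1+O(\epsilon wp_4)$, where $Y_0$ and $Y_1$ are $O(\epsilon w)$ and do not depend on the design. Types multiply, because $p_3^2\le p_4\le1$.

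Let $k\le5$. By Newton's identities, $Q_k$ is a fixed linear combination of unrestricted sums $\sum_{i_1,\dots,i_s}f(te_{i_1},\dots,te_{i_s})$. Here $f(u_1,\dots,u_s)$ is $\mathcal E_k$ evaluated at $h_{u_1},\dots,h_{u_s}$, each repeated a fixed positive number of times. The function $f$ vanishes when one of its variables does. By Lemma 3.1 and (3.2), its derivatives of order at most four in each variable are $O(n^{-k/2})$. Applying (3.8) in each variable shows that $Q_k$ is of type $n^{-k/2}$. Thus $Q_4$, $Q_5$ and $Q_2^2$ are of type $n^{-2}$.

For $Q_3$ we insert $P_r=\alpha_r+(P_r-\alpha_r)$ in the explicit formula. By (3.9), a product containing at least two factors $P_r-\alpha_r$ is $O(wp_4y^8)$. In a product containing exactly one such factor, that factor may be replaced by $p_3\alpha_r'$ with the same error. So $Q_3$ is also of type $n^{-2}$. Since $p_4\ge1/n$, (3.7) follows. ∎

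## 4. Proof of Theorem 2.1 for small $a$

In this section and the next, constants depend only on $C_1$ and $\gamma$. Since $\omega\ge n^{-2}$, we may assume that $n$ is large. We use repeatedly that
$$p_3^2\le p_4,\quad\beta_5\le p_4,\quad a^8\le p_8\le p_4^2,\quad p_4/n\le p_4^2,\quad p_6n^{-1/2}\le p_4^2.\tag{4.1}$$
By (2.2), $\int(1+|x|)^r|H-\Phi|\,dx=O(n^{-1/2})$ for each fixed $r$. Hence each moment of $X$ is bounded. Also, on $|u|\le1$, each derivative of $\hat H(u)-\exp(-u^2/2)$ is $O(n^{-1/2})$.

**4.2. Lemma.** *There is a function $\Psi(t)=-t^2/2+O(w/n)$, not depending on the design, such that for $a\le\frac12$ and $|t|\le\Lambda$*
$$\Big|\hat F(t)-\exp\Psi(t)-\frac{p_3^2t^6}{12n}\exp(-t^2/2)\Big|\le\frac\omega n\,w\,\{\exp(-t^2/4)+n^{-1/2}\}.$$

**Proof:** First let $|t|\le1/(2a)$. We examine the three terms of (3.6).

For $|u|\le\frac12$, condition (2.3) gives
$$\log\hat H(u)=-\frac{u^2}2-\frac{u^4}{4n}+\frac{u^6}{12n}+O(u^8/n),$$
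$$Eh_u(X)^2=\frac{\hat H(2u)}{\hat H(u)^2}-1=-u^2+\frac{u^4}2-\frac{u^6}6+O(u^8+u^4/n).$$
The terms of degrees four and six cancel in $\Gamma(u)$ up to $O(u^4/n^2)$. This is the purpose of (2.3). By (4.1),
$$\sum_i\Gamma(te_i)=-\frac{nt^2}{2(n-1)}+O(wp_4^2/n).$$

Since the scores are symmetric, $\operatorname{Re}h_u(x)$ is even and $\operatorname{Im}h_u(x)$ is odd, both in $u$ and in $x$. Thus $Eh^2=E(\operatorname{Re}h)^2-E(\operatorname{Im}h)^2$. We have $A_2=x^2-1$ and $A_3=x^3-3x$, and in the norm $\|\cdot\|_2$
$$\operatorname{Re}h=-\tfrac12t^2A_2+O(t^4p_4),\qquad\operatorname{Im}h=-\tfrac16t^3p_3A_3+O(|t|^5\beta_5).$$
As $EA_3^2=6+O(1/n)$, it follows that
$$E(\operatorname{Im}h)^2=\tfrac16t^6p_3^2+O(w\omega),\qquad E(\operatorname{Re}h)^2=\tfrac14t^4EA_2^2-t^2\sum_i\chi(te_i)+O(wp_4^2).$$
Here $\chi(u)$ is the even function $E(A_2h_u)=-\hat H''(u)/\hat H(u)-1$ minus its quadratic Taylor term.

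For the normal law $\chi$ would vanish identically. Its coefficient of $u^4$ is a polynomial in $\mu_4$ and $\mu_6$, and is therefore $O(1/n)$. Its sixth derivative is $O(n^{-1/2})$ on $|u|\le\frac12$. By (4.1), $\sum_i\chi(te_i)=O(wp_4^2)$.

Finally, $R$ is unchanged when $e$ is replaced by $-e$. Averaging (3.7) over these two designs gives $R=R_0+O(wp_4^2/n)$. Altogether,
$$\log\hat F(t)=\Psi(t)+\frac{p_3^2t^6}{12n}+O(w\omega/n),\qquad\Psi(t)=-\frac{nt^2}{2(n-1)}-\frac{t^4EA_2^2}{8(n-1)}+R_0 .$$
Exponentiation gives the assertion, because $p_3^2/n^2\le\omega/n$.

Now let $1/(2a)<|t|\le\Lambda$, and put $m_i=\hat H(te_i)$. By (2.3), $\sum_i|m_i-\exp(-t^2e_i^2/2)|\le w/n$. Consider a product over all but at most two indices, in which the $i$th factor is either $m_i$ or $\exp(-t^2e_i^2/2)$. As $a\le\frac12$, its modulus is at most $\exp(-t^2/4)+w/n$. Telescoping and (3.4) therefore give
$$|\hat F(t)-\exp(-t^2/2)|\le\frac wn\{\exp(-t^2/4)+n^{-1/2}\}.$$
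The same bound holds for $\exp\Psi(t)-\exp(-t^2/2)$ and for the term containing $p_3^2$. It remains to note that $1<(2at)^8\le(2t)^8\omega$. ∎

**4.3. Lemma.** *There is an $a_0\in(0,\frac12]$, depending only on $\gamma$, such that $|\hat F(t)|\le n^{-4}$ for $a\le a_0$ and $\Lambda\le|t|\le n^3$.*

**Proof:** By Roos (2020), Lemma 4.2,
$$|\hat F(t)|\le\Big(\frac1{n^2(n-1)^2}\sum_{i\ne l}\sum_{j\ne k}\cos^2\frac{t(e_i-e_l)(d_j-d_k)}2\Big)^{\lfloor n/2\rfloor/2}.$$
The average over $j\ne k$ is at most $\frac12+\frac12|\hat H(t(e_i-e_l))|^2$. By (2.3) and (2.4), $1-|\hat H(u)|^2\ge c\min(1,u^2)$ for $|u|\le n^4$. So the assertion holds unless, for some $l$,
$$\sum_i\min\{1,t^2(e_i-e_l)^2\}\le c_1\log n .$$

In that case let $L=\{i:|t(e_i-e_l)|>\frac14\}$. Let $\bar e$ be the mean of the $e_i$ with $i\notin L$, and put $u_i=t(e_i-\bar e)$. Then $\sum u_iX_i=tT$, and Lemma 3.3 applies with $B\le c\log n$.

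We have $\sum u_i^2\ge t^2$ and $|u_i|\le2a|t|$. The indices with $|u_i|\le\log n$ contribute at most $c(\log n)^3\le t^2/2$ to this sum. Hence at least $1/(8a^2)$ indices satisfy $|u_i|>\log n$. For these, $|m_i|\le n^{-\gamma/2}$ by (2.4).

If $a_0$ is small enough, it follows that $M_k\le n^{-5}$ for $0\le k\le8$. The terms $\phi_k$ with $k\ge9$ add up to $O(n^{-9/2}(\log n)^9)$. ∎

To identify $\exp\Psi$, let the design be uniformly distributed on the unit sphere of the hyperplane $\sum e_i=0$. The average of $F_{e,d}$ is then exactly $G_n$. The event $a>a_0$ has exponentially small probability. Representing $e$ as a standardized normal sample shows that $p_3^2$ and $p_4^2$, and hence $\omega$, have expectation $O(n^{-2})$. Averaging the two lemmas gives
$$|\hat G_n(t)-\exp\Psi(t)|\le n^{-3}w\{\exp(-t^2/4)+n^{-1/2}\}\quad\text{for }|t|\le\Lambda,$$
and $|\hat G_n(t)|\le2n^{-4}$ for $\Lambda\le|t|\le n^3$.

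Now fix a design with $a\le a_0$, and let $G$ be the approximating function in (2.5). It has a bounded derivative, and
$$\hat G(t)=\hat G_n(t)+\frac{p_3^2t^6}{12n}\exp(-t^2/2).$$
Esseen's smoothing inequality yields
$$\|F-G\|\le c\int_{|t|\le n^3}\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt+cn^{-3}\le c\,\omega/n .$$
This is (2.5) for $a\le a_0$.

## 5. Proof of Theorem 2.1 for large $a$

Let $a>a_0$, so that $\omega\ge a_0^8$. The explicit density of $G_n$ gives $\|G_n-\Phi\|\le c/n$. It therefore suffices to prove $\|F-\Phi\|\le c/n$.

We may assume $e_1=a$ and $d_1\le\dots\le d_n$. Put
$$a'=\frac{an}{n-1},\qquad\xi_i=\frac{e_i+a/(n-1)}{a'}\quad(i\ge2).$$
Then $\xi_i\le1$, $\sum\xi_i=0$, $\sum\xi_i^2\le a_0^{-2}$ and $T/a'=X_1+\sum_{i\ge2}\xi_iX_i$.

Let $\eta_1,\dots,\eta_{n-1}$ be the $\xi_i$, listed in increasing order of $\pi(i)$. This is a uniformly random arrangement, independent of $\pi(1)$. On the event $\pi(1)=j$,
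$$T/a'=Y_j:=d_j+\sum_{l<j}\eta_ld_l+\sum_{l\ge j}\eta_ld_{l+1},$$
and $Y_{j+1}-Y_j=(1-\eta_j)(d_{j+1}-d_j)\ge0$. Let $j_0=\lceil n/2\rceil$ and $Y=Y_{j_0}-d_{j_0}$. By (2.2), $|d_{j_0}|\le1$. Let $F^*$ be the distribution function of $a'(Y+Z)$, where $Z$ is standard normal and independent of $Y$.

**5.1. Lemma.** $\|F-F^*\|\le c/n$.

**Proof:** Put $\eta(x)=\eta_l$ on $[d_l,d_{l+1})$ and $\eta(x)=0$ outside $[d_1,d_n)$. The function
$$y(x)=x-\int_{d_{j_0}}^x\eta(v)\,dv$$
is continuous, nondecreasing and onto $\mathbb R$, and $T/a'=Y+y(X_1)$. Conditioning on $\eta$, we find
$$\|F-F^*\|\le\|H-\Phi\|+E\sup_x|\Phi(x)-\Phi(y(x))| .$$

Let $V=\sup_{x,x'}|\int_x^{x'}\psi\eta\,dv|$. The second mean value theorem, applied on each side of $0$, gives $|y(x)-x|\le c_1V/\psi(x)$. We claim that
$$\sup_x|\Phi(x)-\Phi(y(x))|\le cV.$$
We may assume $0<c_1V<\psi(0)$. Define $x_0>0$ by $\psi(x_0)=c_1V(1+x_0)$. For $|x|\le x_0$ we have $|y(x)-x|\le1/(1+|x|)$. So $\psi\le c\psi(x)$ between $x$ and $y(x)$, which proves the claim for these $x$. It extends to $|x|>x_0$ because $y$ is monotone and $1-\Phi(x_0)\le2\psi(x_0)/(1+x_0)=2c_1V$.

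Finally, $V\le2\max_j|\sum_{l\le j}q_l\eta_l|$, where $0\le q_l=\Phi(d_{l+1})-\Phi(d_l)\le c/n$. The variables $q_l\eta_l$ have mean zero and are negatively associated [Joag-Dev and Proschan (1983)]. For such variables, the second moment of the largest absolute partial sum is at most an absolute constant times the sum of the variances [Shao (2000), Theorem 2]. Hence $EV^2\le c/n^2$. ∎

The variable $a'Y$ is a linear rank statistic with the $n-1$ scores $d_j$, $j\ne j_0$, and the regression constants $a'\xi_i$. These constants have sum zero and sum of squares $s^2=1-a^2n/(n-1)$. Centring the scores does not change the statistic.

Let $H'$ be the distribution function of the centred scores. The function $f(x)=\exp(\mathrm iux)-1-\mathrm iux$ satisfies $|f(x)|\le u^2x^2$ and $|f'(x)|\le u^2|x|$. Averaging it over the two sets of scores gives $|\hat H'(u)-\hat H(u)|\le cu^2/n$. So (2.3) and (3.4) yield, for all $t$,
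$$|\hat F^*(t)-\exp(-(a'^2+s^2)t^2/2)|\le\frac wn\exp(-a_0^2t^2/2).$$
Since $a'^2+s^2=1+O(1/n)$, Fourier inversion gives $\|F^*-\Phi\|\le c/n$. Theorem 2.1 is proved. ∎

## 6. Proof of Theorem 2.6

Let $J=\Phi^{-1}$, $x_j=J((j-\frac12)/n)$ and $b=x_n$. By induction, $J^{(r)}$ equals $\psi(J)^{-r}$ times a polynomial in $J$ of degree $r-1$ with nonnegative integer coefficients. Hence, for $1\le r\le5$,
$$|J^{(r)}(p)|\le c(1-p)^{-r}\ \ (p\ge\tfrac14),\qquad J^{(r)}(p)\ge(p-\tfrac12)^{r-1}\ \ (p>\tfrac12).\tag{6.1}$$

Let $Z_j=J(U_j)$, where $U_j$ is uniform on $((j-1)/n,j/n)$. The laws $\mathcal L(Z_j)$ add up to $n$ times the normal law. For $j>n/2$ put $k=n+1-j$. From (6.1) we get, for $2\le r\le10$,
$$|E(Z_j-x_j)|+E|Z_j-x_j|^r\le ck^{-2}.$$
For $k=1$ this uses $|J(p)-J(p')|\le c|\log\{(1-p)/(1-p')\}|$. Thus, if $|f'(x)|+|f''(x)|\le(1+|x-v|)^8$ for some $v$ and all $x$, then
$$|f(x_j)-Ef(Z_j)|\le c(1+|x_j-v|)^8k^{-2}.\tag{6.2}$$

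If $0\le x_j\le b-\frac12$, then
$$2k-1=\frac{1-\Phi(x_j)}{1-\Phi(b)}\ge\exp(b/2-1/8).\tag{6.3}$$
In particular, the spacings of these $x_j$ tend to zero uniformly.

**6.4. Lemma.** *Let $C>0$, and let $I=[v,v+\frac12]$ with $v=1$ or $v=b-1$. For large $n$, the sums $\sum_j(x_j-v)^r$, $1\le r\le7$, can be changed by any prescribed amounts in $[-C,C]$ by moving points $x_j$ within $I$. The number of points moved is bounded in terms of $C$.*

**Proof:** The map $\Theta(y)=(\sum_{s\le7}y_s^r)_{r\le7}$ has nonzero Jacobian at $(1,\dots,7)/16$. So this point has a neighbourhood $U\subset(0,\frac12)^7$ such that, for some $\epsilon>0$, every point within distance $\epsilon$ of $\Theta(U)$ lies in $\Theta((0,\frac12)^7)$. Fix an integer $N>7C/\epsilon$. For large $n$ there are $N$ disjoint $7$-tuples of the numbers $x_j-v$ in $U$. Let each tuple produce one $N$th of the required change. ∎

We first correct the tails. Let
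$$\nu_+=\sum_{j:\ x_j\ge b-1}\{\delta_{x_j}-\mathcal L(Z_j)\}.$$
This signed measure has total mass zero. By (6.2), its moments about $b$ of orders $1,\dots,7$ are bounded. Using Lemma 6.4 with $v=b-1$, we move boundedly many points so that $\nu_+$ annihilates all polynomials of degree at most $7$.

Now integrate against $\nu_+$ the function $\exp(\mathrm iu(x-b))$ minus its Taylor polynomial of degree $7$ at $x=b$. By (6.2), and since each moved point contributes $O(u^8)$, we obtain $|\hat\nu_+(u)|\le cu^8$ for all $u$. The left tail is treated symmetrically.

Let $\nu_0$ be the corresponding sum over $|x_j|<b-1$. By (6.3), the sum of $(1+|x_j|)^8k^{-2}$ over the nonnegative points in this range is $O(b^8\exp(-b/2))$. So the moments of $\nu_0$ up to order $7$ are bounded. Using Lemma 6.4 with $v=1$, and moving the negative points symmetrically, we arrange that the moments of orders $2,4,6$ equal $0,-6,-150$. The odd moments vanish. Taylor's formula at $x=0$ and (6.2) give
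$$\hat\nu_0(u)=-\tfrac14u^4+\tfrac5{24}u^6+O(u^8)\quad\text{for all }u.$$

Let $d_1,\dots,d_n$ be the resulting numbers. They are symmetric and satisfy (1.1) and (2.3). Condition (2.2) holds because only boundedly many points were moved, all within $[-b,b]$.

It suffices to verify (2.4) for the unchanged $x_j$ and for $u\ge0$. For $u\le n^{1/2}$, its left side is at most $u\int|H-\Phi|\,dx\le cbn^{-1/2}$.

For larger $u$ we use van der Corput's estimate [Titchmarsh (1986), Theorems 5.9, 5.11 and 5.13]. Suppose that $r\ge2$, $Q=2^{r-1}$, and $0<\theta\le f^{(r)}\le A\theta$ on an interval of length $N\ge1$. Then the sum of $\exp(2\pi\mathrm if(j))$ over the integers of this interval is
$$O\big(A^{2/Q}N\theta^{1/(2Q-2)}+N^{1-2/Q}\theta^{-1/(2Q-2)}\big).$$

Given $n^{1/2}\le u\le n^4$, choose $r\in\{2,3,4,5\}$ with $n^{-3/2}\le un^{-r}\le n^{-1/2}$. Let $\gamma=1/1000$ and $2\pi f(y)=uJ((y-\frac12)/n)$. Restrict the argument of $J$ to $[\frac12+n^{-\gamma},1-n^{-\gamma}]$, which omits $O(n^{1-\gamma})$ of the positive scores. By (6.1) we may take $2\pi\theta=un^{-r-4\gamma}$ and $A=cn^{9\gamma}$. The sum is then
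$$O\big(n^{1+9\gamma-1/60}+n^{1-(1/2-4\gamma)/16}\big)=O(n^{1-\gamma}).$$
The negative scores give the conjugate sum. This proves (2.4). ∎

## 7. Proof of Theorem 2.7

The upper bounds follow from Theorems 2.1 and 2.6. Indeed, $p_3^2\le a^2$ and $\omega\le2a^4$, and $p_3=0$ for symmetric designs.

For the lower bounds the scores are arbitrary. We first show that scores which do too well must have small even cumulants. We then compare three designs for which the first sum in (3.6) cancels.

Let $D=\max|d_j|$, and let $\kappa_r$ be the cumulants of $X$. Let $T_l$, with distribution function $F_l$, belong to the design with $l$ entries $(2l)^{-1/2}$, $l$ entries $-(2l)^{-1/2}$ and zeros otherwise. For $l\le n/4$ put
$$\tau_r(l)=|\kappa_r(T_l)-\kappa_r(T_{2l})|.$$

We use the following bound of Féray (2018), Section 8. Suppose that the pairs $(i_1,j_1),\dots,(i_r,j_r)$ form a bipartite graph with $s$ distinct edges and $k$ components. Then the joint cumulant of the indicators of the events $\pi(i_\nu)=j_\nu$ is $O_r(n^{1-s-k})$.

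The number of vertices is at most $s+k$. Summing over the $j_\nu$ and using Hölder's inequality, we see that the joint cumulant of $X_{i_1},\dots,X_{i_r}$ is $O_r(n^{1-v}E|X|^r)$ when $v$ of the indices are distinct. Separating the terms with $v=1$ gives
$$\kappa_r(T_l)=p_r\kappa_r+O_r\big((l/n)\,l^{1-r/2}E|X|^r\big),\qquad|\kappa_r(T_l)|\le c_r(D^2/l)^{r/2-1}.\tag{7.1}$$

Let $r\in\{4,6,8,10\}$. By (7.1),
$$|\kappa_r|\le cl^{r/2-1}\tau_r(l)+c(l/n)\mu_r.\tag{7.2}$$
Lyapunov's inequality and $\mu_2=1$ give $|\mu_r-\kappa_r|\le c\mu_r^{(r-4)/(r-2)}$, and so $\mu_r\le c(1+|\kappa_r|)$. Hence there is an absolute $\epsilon\in(0,\frac14]$ such that
$$\mu_r\le c\{1+l^{r/2-1}\tau_r(l)\}\quad\text{for }l\le\epsilon n.\tag{7.3}$$

**7.4. Lemma.** *Let $n$ be large, $l\le n/4$ and $D\le n^{-1/100}l^{1/2}$. Then $\tau_r(l)\le c(\|F_l-F_{2l}\|+n^{-5})$ for $r\le10$.*

**Proof:** The function $n!\,\hat F_l(t)$ is the permanent of the matrix $(\exp(\mathrm ite_id_j))$. A permanent does not vanish if all entries are within $0.195$ of $1$ [Barvinok (2016)]. So $\log\hat F_l$ is analytic for complex $|t|\le n^{1/100}/10$, and its real part there is at most $n$.

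By the Borel–Carathéodory inequality, $\log\hat F_l$ differs on $[-1,1]$ by $O(n^{-5})$ from its Taylor polynomial of degree $700$. By (7.1), the coefficients of orders $3,\dots,700$ are $o(1)$. The same statements hold for $F_{2l}$.

Let $W$ be the difference of the two polynomials, and $|W|$ its largest absolute coefficient. On $[-1,1]$,
$$\hat F_l(t)-\hat F_{2l}(t)=\exp(-t^2/2)W(t)+o(|W|)+O(n^{-5}).$$
For $g\in C_c^\infty(-1,1)$ and any two distribution functions, Fubini's theorem and integration by parts give
$$\Big|\int g\,(\hat F-\hat F')\,dt\Big|\le c_g\|F-F'\|.\tag{7.5}$$
Choose finitely many such $g$, dual to the functions $t^r\exp(-t^2/2)$, $r\le700$. We obtain $|W|\le c(\|F_l-F_{2l}\|+n^{-5})$. ∎

Let $q=3$ in the case of all designs, and $q=4$ in the case of symmetric designs. Suppose that the lower bound is false. Then for every $N$ there are $n$, $\lambda\in[N/n,1]$ and scores such that any two admissible designs have distribution functions within
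$$\delta=2\lambda^{q-2}/(Nn)$$
of each other. Put $m=\lceil N^{1/4}/\lambda\rceil$ and let $N\to\infty$. Then
$$m\to\infty,\qquad m/n\to0,\qquad n^{-3}\le\delta\le n^{-1},\qquad\delta=o(m^{2-q}/n).\tag{7.6}$$
The designs of $T_l$ are admissible for $l\ge m$.

**7.7. Lemma.** *Along this sequence, $\mu_{2q}=O(1)$, $\mu_{2q+2}=o(m)$ and $\liminf EA_q(X)^2>0$.*

**Proof:** Begin with $l=\lfloor\epsilon n\rfloor$. As $D^2\le n$, (7.1) shows that $T_l$ and $T_{2l}$ have bounded eighth moments. Their variances are equal, so
$$\tau_4(l)\le\int4|z|^3\min(\delta,cz^{-8})\,dz\le c\delta^{1/2}.$$
By (7.3), $D^4\le n\mu_4\le cn^{3/2}$. Hence the hypothesis of Lemma 7.4 holds for this $l$.

Let $l_*=\max\{m,\lceil n^{2/9}\rceil\}$, and suppose that the hypothesis holds for some $l$ with $l_*<l\le\epsilon n$. Then Lemma 7.4 and (7.3) give
$$D^{10}\le n\mu_{10}\le c(n+l^4)\le cl^5n^{-1/9}.$$
For large $n$ the hypothesis therefore holds for $l-1$. By induction it holds for $l_*$, and so $\tau_r(l_*)\le c\delta$.

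By (7.6), $l_*/n\to0$, $l_*^{q-1}\delta\to0$ and $l_*^q\delta=o(m)$. Now (7.3) gives the two moment bounds, and (7.2) gives $\kappa_r\to0$ for even $r$ with $4\le r\le2q$.

Let $k$ be the cumulant generating function of $X$. Then $EA_rA_s$ is the coefficient of $u^rv^s/(r!s!)$ in $\exp\{k(u+v)-k(u)-k(v)\}$. In particular, $EA_4A_1=\kappa_5$ and
$$EA_3^2=\kappa_6+9\kappa_4+9\kappa_3^2+6,$$
$$EA_4^2=\kappa_8+16\kappa_6+48\kappa_3\kappa_5+34\kappa_4^2+72\kappa_4+144\kappa_3^2+24 .$$
For $q=3$ this gives $EA_3^2\ge6+o(1)$. For $q=4$ it gives $EA_4^2\ge24-4\kappa_5^2+o(1)$. Since $\kappa_5^2\le EA_4^2$ by the Cauchy–Schwarz inequality, $EA_4^2\ge24/5+o(1)$. ∎

We now define two blocks $f$ and $f'$ of regression constants.

- For $q=3$, $f$ has $m$ entries $2v$ and $2m$ entries $-v$, and $f'=-f$.
- For $q=4$, $f$ has $m$ entries of each of the values $\pm2v$, and $f'$ has $4m$ entries of each of the values $\pm v$.

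In both cases $v$ is chosen so that each block has sum of squares $\frac12$. The power sums of $f$ and $f'$ agree up to order $q-1$. At order $q$ they differ by $\theta m^{1-q/2}$, where $\theta\ne0$ depends only on $q$.

After padding with zeros, $(f,f')$, $(f,f)$ and $(f',f')$ are admissible designs. Denote their characteristic functions by $\varphi_0,\varphi_1,\varphi_2$, and put $W_s=\log\varphi_s-\log\varphi_0$ on $[-1,1]$. By (3.6), all three $\varphi_s$ tend uniformly to $\exp(-t^2/2)$ there.

Let $h_f=\sum_ih_{tf_i}$, and define $h_{f'}$ likewise. We apply (3.6), and for $q=4$ also (3.7) with $p_3=0$. The terms containing $\Gamma$ cancel in $W_1+W_2$, and we get
$$W_1+W_2=-\frac{E(h_f-h_{f'})^2}{n-1}+O(m^{3-q}/n^2).$$
By Taylor's formula, (3.2) and $\mu_{2q+2}=o(m)$, we have in the norm $\|\cdot\|_2$
$$h_f-h_{f'}=m^{1-q/2}\{\theta(\mathrm it)^qA_q/q!+o(1)\}.$$
Since $m/n\to0$, it follows that, uniformly on $[-1,1]$,
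$$W_1+W_2=\frac{m^{2-q}}n\Big\{(-1)^{q+1}\frac{\theta^2t^{2q}}{q!^2}EA_q^2+o(1)\Big\}.\tag{7.8}$$

On the other hand, Chebyshev's inequality gives
$$|\varphi_s-\varphi_0|\le\int\min(\delta,cz^{-2})\,dz\le c\delta^{1/2}.$$
Thus $W_s^2=O(\delta)$ and $\varphi_0W_s=\varphi_s-\varphi_0+O(\delta)$. Fix a nonnegative $g\in C_c^\infty(-1,1)$ which is not identically zero. By (7.5) and (7.6),
$$\int g\,\varphi_0\,(W_1+W_2)\,dt=O(\delta)=o(m^{2-q}/n).$$
This contradicts (7.8) and Lemma 7.7. Theorem 2.7 is proved. ∎

**Proof of Remark 2.8(c):** Let $y_j=J(j/(n+1))$, so that $y_n^2\sim2\log n$. The functions $J^2$ and $J^4$ are convex. The midpoint and trapezoidal inequalities therefore give
$$\sum y_j^4\le3(n+1)-y_n^4,\qquad\sum y_j^2\ge n-cy_n^2 .$$
After normalization, $\mu_4\le3-c(\log n)^2/n$ for large $n$. In our notation, the fourth moment formula of Pitman (1937) reads
$$ET^4=\frac{3n^2}{n^2-1}+\frac{n^2(n+1)}{(n-1)(n-2)(n-3)}\Big(\mu_4-\frac{3(n-1)}{n+1}\Big)\Big(p_4-\frac{3(n-1)}{n(n+1)}\Big).$$
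For $l=\lfloor n/4\rfloor$ it gives $\tau_4(l)\ge c(\log n)^2n^{-2}$. Lemma 7.4 transfers this bound to $\|F_l-F_{2l}\|$. ∎
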